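# Near-Optimal Thinning of Connected Regions with Bounded Covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A zoomable map can show only $K$ records in each cell, and its choice of records must stay consistent under zooming and panning. Das Sarma et al. [2013] formalized this as the *thinning* problem. They solved it for points and, under the objective of strong maximality, for regions that coincide with one cell of the spatial tree. Their system, however, represents a polygon by several cells.

This paper treats regions that are unions of at most $m$ cells, for fixed $m$. First, for connected regions, we give an approximation scheme for every linear objective and every $K$. On $n$ records and $Z$ zoom levels, it attains a $1-\varepsilon$ fraction of the optimum in expectation in time $O(nZ^{\kappa})$, where $\kappa$ depends only on $m$ and $\varepsilon$. A deterministic version takes polynomial time. Second, without assuming connectedness, we round the linear relaxation with relative loss at most $5\sqrt{\ln(2mK)/K}$. Third, for $m=1$, we maximize the number of visible records in all cells simultaneously in time $O(nZ)$. Finally, we prove that strong maximality is NP-hard for connected regions with $m=2$. Unless P = NP, no approximation scheme exists if either connectedness or the bound on $m$ is dropped.

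**Additional Key Words and Phrases:** geographical databases, map visualization, spatial sampling, approximation schemes

## 1. INTRODUCTION

A map server divides the world into cells at several zoom levels and sends the browser a limited number of records per cell. A record that has appeared must remain visible when the user zooms in, and it must appear in all the cells of a level that it spans. Thinning asks for the best selection under these rules.

Das Sarma et al. [2013] proved that finding a strongly maximal selection is NP-hard in general. They also established two tractable cases:

- If every region is a single cell of the spatial tree, a strongly maximal solution can be found in time $O(n(n+Z))$ (their Theorems 7.3 and 7.8). They call such regions *contiguous*.
- If every region is a point, the linear relaxation of their integer program is integral (their Theorem 8.4).

A polygon that is contiguous in the everyday sense is rarely a single cell. Their implementation represents it by a *cover* of up to eight cells, and they leave the general notion of contiguity outside their scope. For such data, their efficient algorithms guarantee only weak maximality or an error bound computed after the fact.

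We make four contributions, summarized in Table I. First, our main result (Theorem 5.1) is an approximation scheme for connected regions with covers of any fixed size. It accepts every linear objective, and $K$ is part of the input. Its randomized version takes time linear in the number of records and polynomial in the number of levels.

Second, we extend the integrality theorem in approximate form to all bounded covers (Theorem 4.2). The relative loss tends to zero as $K$ grows, uniformly in $n$ and $Z$.

Third, we strengthen the result for single cells (Theorem 6.1). The running time drops to $O(nZ)$, and the solution is optimal in every cell at once.

Finally, we show that the main result cannot be made exact and needs both of its hypotheses, unless P = NP (Theorem 7.1). In particular, strong maximality is hard even for regions that are in one piece.

**Table I.** Results by type of region, for fixed $m$. Negative entries assume P ≠ NP.

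| Regions | Das Sarma et al. [2013] | This paper |
|---|---|---|
| One cell | Strongly maximal in $O(n(n+Z))$ | Optimal in every cell in $O(nZ)$; approximation scheme for linear objectives |
| Connected, $m\ge2$ cells | Weakly maximal | Approximation scheme for linear objectives; strong maximality is NP-hard |
| Any $m\ge 2$ cells | Weakly maximal | Ratio $1-5\sqrt{\ln(2mK)/K}$; no approximation scheme for $K=1$ |

Section 2 reviews related work and Section 3 gives definitions. Section 4 rounds the relaxed program, and Section 5 proves the main theorem. Sections 6 and 7 treat single cells and hardness. Section 8 concludes.

## 2. RELATED WORK

The closest work is [Das Sarma et al. 2013], from which we take the model, the objectives and the notion of a bounded cover. Kefaloukos et al. [2014] select map features level by level through set multicover. Bahadori and Eldawy [2026] optimize each tile independently under a size budget. In dynamic map labeling, Been et al. [2010] approximate the best zoom ranges for non-overlapping labels. We know of no earlier approximation scheme for thinning regions of several cells.

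Thinning is also a geometric packing problem. Shifted quadtrees give approximation schemes for packing disjoint disks and fat objects [Erlebach et al. 2005; Chan 2003], and Section 5.2 adapts that method. Its running time has an exponent of $n$ that grows with $1/\varepsilon$. A direct extension to capacity $K$ would put $K$ in the exponent too. We remove both dependences for our regions. Ene et al. [2017] allow general capacities and obtain constant factors for objects of linear union complexity. Their approximation scheme for disks needs unit weights and capacities.

Shifting has been combined with simplification of the input before. Da Fonseca et al. [2017] obtain linear-time constant-factor approximations in this way, and Bhore et al. [2026] obtain an efficient scheme for maximizing covered volume. Our simplification must preserve feasibility exactly, although a tiny cover cell of a large region may conflict with very valuable records. We combine a charging argument with the representative families of Monien [1985].

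Our rounding uses sampling with alteration [Srinivasan 2001] and pessimistic estimators [Raghavan 1988]. A region can span exponentially many cells, so the additional step is to charge every violation to a neighborhood of total fractional value $O(K)$.

## 3. DEFINITIONS

### 3.1. Geographical data

The world is $[0,1)^2$, and there are $Z\ge2$ levels. A *cell* at level $z$ is a half-open dyadic square of side $2^{1-z}$. Any two cells are nested or disjoint. Cells at level $Z$ are *leaves*, and $\lambda(d)$ denotes the lower-left leaf of a cell $d$. Distances are in the maximum norm.

*Definition 3.1 (Covers and Connected Regions).* A geoset $\{R_1,\dots,R_n\}$ has *covers of size $m$* if each region is given as a union of $m$ cells, its *cover cells*. These may have different levels and may repeat. A region is *connected* if its closure is connected.

If a family of cells contains a connected polygon and each cell meets the polygon, then their union is connected. Our guarantees refer to these unions, which are the regions of the geoset.

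### 3.2. The thinning problem

An *item* $A=(i,z)$ is the decision to show record $i$ from *min-level* $z_A=z\le Z$ onward. Its region is $R_i$. It is *visible* at the cells of

$$V(A)=\{d:\ \operatorname{level}(d)\ge z,\ d\cap R_i\ne\emptyset\}.$$

*Definition 3.2 (Feasibility).* A set of items is *$K$-feasible*, or simply *feasible*, if it has at most one item per record and at most $K$ of its items are visible at each cell.

Feasible sets are exactly the thinning solutions. Records without an item are never shown.

A *linear objective* assigns a rational weight $w(A)\ge0$ to each item, and OPT is the largest weight of a feasible set. The objectives $F_{\max}$, $F_{\rm distinct}$ and $F_{\rm imp}$ of Das Sarma et al. use the weights $|V(A)|$, $1$, and $|V(A)|$ times the importance of the record. We count arithmetic operations at unit cost. We may assume $K\le n$, since otherwise each record can take its best item.

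A solution is *strongly maximal* if no solution shows at least as many records at every cell and more at some cell. Every optimum of $F_{\max}$ is strongly maximal.

### 3.3. Footprints

*Definition 3.3 (Footprint and Anchor).* To *lift* a cell to level $z$ is to replace it by its level-$z$ ancestor if it is finer than level $z$, and to leave it unchanged otherwise. The *lifted cells* of an item $A$ are the lifts $\hat c$ of its cover cells $c$ to level $z_A$. Their union is the *footprint* of $A$. We fix a largest lifted cell as the *anchor* of $A$, and call its side the *size* $s(A)$.

The footprint contains the region and all cells of $V(A)$. If the region is connected, so is the footprint, which then has diameter at most $m\,s(A)$.

For a cell $p$, let $N(p)$ be the set of items having a cover cell $c$ with $c\cap p\neq\emptyset$ and $\hat c\supseteq p$. It includes all items anchored at $p$.

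**LEMMA 3.4 (NEIGHBORHOODS).** *Every item of $N(p)$ is visible at $p$ or at $\lambda(p)$. Hence a feasible set contains at most $2K$ items of $N(p)$.*

PROOF. If $z_A\le\operatorname{level}(p)$, then $A$ is visible at $p$. Otherwise $\hat c$ is coarser than level $z_A$. Then $c=\hat c\supseteq p$, so $A$ is visible at $\lambda(p)$. □

Let $d(z,c)$ denote the level-$z$ cell containing $\lambda(c)$.

**LEMMA 3.5 (WITNESS CELLS).** *If the regions of a nonempty family all meet a level-$z$ cell $d$, then they all meet $d(z,c)$ for some cover cell $c$ of one of them.*

PROOF. Choose from each region a cover cell meeting $d$, and let $c$ be the smallest. If $c\subseteq d$, then $d(z,c)=d$. Otherwise all chosen cells strictly contain $d$. They then contain $c$, which contains $d(z,c)$. □

Thus the constraints at no more than $nmZ$ cells imply all others, even for fractional solutions. Feasibility of $t$ items can be tested in time polynomial in $t$, $m$ and $Z$.

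**LEMMA 3.6 (LARGE ITEMS).** *Suppose the regions are connected. Let $Q$ be any axis-parallel square of side $r$, and let $b\ge1$. A feasible set contains at most*

$$\tau(b)=2K(b+2m+2)^2$$

*items of size at least $r/b$ whose regions meet $Q$.*

PROOF. Let $A$ be such an item, and let $\rho$ be the smallest cell side that is at least $r/b$. Then $s(A)\ge\rho$. Choose a cover cell $c$ of $A$ and a point $x\in c\cap Q$.

If $\hat c$ has side at least $\rho$, then $A\in N(p)$ for the cell $p$ of side $\rho$ containing $x$.

Otherwise the cells at level $z_A$ have side less than $\rho$, so each lifted cell of side at least $\rho$ is itself a cover cell. Follow a chain of distinct touching lifted cells from $\hat c$ to the anchor. The first one of side at least $\rho$ lies within distance $m\rho$ of $x$. It contains a cell $p$ of side $\rho$ within that distance, and $A\in N(p)$.

At most $(b+2m+2)^2$ cells of side $\rho$ lie within distance $m\rho$ of $Q$. Apply Lemma 3.4 to each. □

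## 4. THE RELAXED PROGRAM FOR BOUNDED COVERS

In this section regions need not be connected. The relaxed program maximizes $\sum_Aw(A)x_A$ subject to

$$x\ge0,\qquad \sum_z x_{(i,z)}\le1\ \text{ for all } i,\qquad \sum_{A:\,d\in V(A)}x_A\le K\ \text{ for all } d. \tag{1}$$

Das Sarma et al. aggregate records with equal spans and weights, which does not change the optimal value. Integrality fails as soon as we go beyond points.

*Example 4.1.* Let $Z=2$ and $K=1$. Take two points in different leaves, each worth 1 at min-level 1 and 0 at min-level 2. Add the whole world as a region, worth 1 at either min-level. Then OPT is 1. Setting $x=1/2$ for both points at level 1 and for the world at level 2 gives value $3/2$.

The gap is nevertheless small when $K$ is large. Write $\Delta(k)=\sqrt{\ln(2mk)/k}$.

**THEOREM 4.2 (NEAR-INTEGRALITY).** *For covers of size $m$ and any linear objective, a deterministic polynomial-time algorithm finds a feasible set whose weight is at least $1-5\Delta(K)$ times the optimum of the relaxed program.*

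We prove the following form of the result, which Section 5 also needs.

**LEMMA 4.3 (ROUNDING).** *Let $x$ satisfy (1) with an integer $k\ge1$ in place of $K$. Let each record independently propose at most one item, choosing $A$ with probability $x_A$. The expected weight of the best $k$-feasible subset of the proposals is at least*

$$(1-5\Delta(k))\sum_Aw(A)x_A.$$

*Given rational $x$ and $k\le n$, a $k$-feasible set of at least this weight can be found deterministically in polynomial time.*

PROOF. Write $\Delta=\Delta(k)$ and assume $5\Delta<1$. Fix a rational $\eta\in[4\Delta,4.5\Delta]$, and withdraw each proposal independently with probability $\eta$. Let $X_A$ indicate that $A$ remains, and let $L(d)$ count the remaining items visible at $d$. Define

$$Y_A=\sum_p\ \sum_{B,C\in N(p)}\ \sum_c X_BX_C\,(1+\eta)^{L(d(z_B,c))-k-1},$$

where $p$ ranges over the lifted cells of $A$ and $c$ over the cover cells of $C$. The items $A,B,C$ need not be distinct. Keep $A$ if $X_A=1$ and $Y_A<1$.

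*Feasibility.* Suppose $k+1$ kept items are visible at a cell $d$. Let $B$ have the largest min-level among them. After replacing $d$ by an ancestor, we may assume that $d$ has level $z_B$.

Choose from each of these items a cover cell meeting $d$. The corresponding lifted cells all contain $d$. Let $p$ be the smallest, and let $A$ be its item. All $k+1$ items belong to $N(p)$. By Lemma 3.5, they are all visible at $d(z_B,c)$ for a cover cell $c$ of one of them. Hence $Y_A\ge1$, a contradiction.

*Weight.* The kept items weigh at least

$$\Psi=\sum_Aw(A)X_A(1-Y_A).$$

Condition on an event $X_A=X_B=X_C=1$ of positive probability. For any fixed $d$, the count $L(d)$ is at most 3 plus a sum of independent indicators with mean at most $(1-\eta)k$. Since $\ln(1+\eta)\ge\eta-\eta^2/2$, the conditional expectation of $(1+\eta)^{L(d)-k-1}$ is at most

$$(1+\eta)^{2-k}e^{\eta(1-\eta)k}\le4e^{-\eta^2k/2}.$$

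Next, condition only on $X_A=1$. By Lemma 3.4, $\sum_{B\in N(p)}X_B$ is at most 1 plus a sum of independent indicators with mean at most $2k$. Its second moment is therefore at most $1+6k+4k^2\le11k^2$. Combining the two bounds gives

$$\mathbb E[Y_A\mid X_A=1]\le44m^2k^2e^{-\eta^2k/2}\le44m^2k^2(2mk)^{-8}\le\Delta/2.$$

Consequently,

$$\mathbb E\Psi\ge(1-\eta)(1-\Delta/2)\sum_Aw(A)x_A\ge(1-5\Delta)\sum_Aw(A)x_A.$$

*Derandomization.* The expression $\Psi$ has polynomially many terms. Each is a product of factors that depend on one record each, so conditional expectations are computable in polynomial time. Fix the outcomes of the records one at a time without decreasing the conditional expectation. □

PROOF OF THEOREM 4.2. By Lemma 3.5, program (1) is equivalent to one of polynomial size. Solve it and apply Lemma 4.3 with $k=K$. □

## 5. CONNECTED REGIONS

We now state our main result.

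**THEOREM 5.1 (APPROXIMATION SCHEME).** *For every $m\ge1$ and $\varepsilon\in(0,1)$ there is a constant $\kappa$ with the following property. Given $n$ connected regions with covers of size $m$, any visibility bound $K$, and any linear objective:*

1. *A randomized algorithm running in time $O(nZ^\kappa)$ returns a feasible set of expected weight at least $(1-\varepsilon)\mathrm{OPT}$.*
2. *A deterministic algorithm returns a feasible set of weight at least $(1-\varepsilon)\mathrm{OPT}$. Its running time is $O(nZ^\kappa)$ plus a polynomial in the input size whose degree is an absolute constant.*

For $Z=O(\log n)$, the first algorithm takes time $n\,(\log n)^{O(1)}$.

The proof has three steps. Section 5.1 retains few items per anchor, and Section 5.2 optimizes over the retained items. Both treat $K$ as a constant, and there $O(1)$ may depend on $m$, $\varepsilon$ and $K$. Section 5.3 removes the restriction on $K$.

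### 5.1. Reducing the number of items

**LEMMA 5.2 (SPARSIFICATION).** *For connected regions and constant $m,\varepsilon,K$, one can retain $Z^{O(1)}$ items per anchor, in time $nZ^{O(1)}$, so that some feasible set of retained items weighs at least $(1-\varepsilon)\mathrm{OPT}$.*

We first show how to replace an item in the presence of a bounded number of others. Say that $A$ *fits* a feasible set $X$ if its record does not occur in $X$ and $X\cup\{A\}$ is feasible.

**LEMMA 5.3 (REPRESENTATIVES).** *Let $q$ be a constant. Let $\mathcal A$ be a family of items with a common min-level $z$, whose $j$th cover cells have a common level $\ell_j$ for each $j$. In time $|\mathcal A|Z^{O(1)}$ one can select $Z^{O(1)}$ members with the following property. If $A\in\mathcal A$ fits a feasible set $X$ of at most $q$ items, then some selected member of weight at least $w(A)$ fits $X$.*

PROOF. The *keys* of an item are its record identifier and the pairs $(j,e)$, where $e$ is a cell containing its $j$th cover cell. An item has at most $mZ+1$ keys. We claim that $X$ determines at most $h=q+(q+1)qm^2$ *bad keys*, such that a member of $\mathcal A$ fits $X$ exactly when it has no bad key.

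Call a cell *full* if $K$ items of $X$ are visible there. Let $E$ be the union of the full cells of level at least $z$. A member fits $X$ exactly when its record is absent from $X$ and its region avoids $E$.

Each full cell of level at least $z$ lies in a full cell $d$ whose level $\ell$ is the maximum of $z$ and the min-levels of its $K$ visible items. There are at most $q+1$ possible values of $\ell$. Choose from each of those items a cover cell meeting $d$, and lift it to level $\ell$. The smallest resulting cell contains $d$ and is contained in all the others. All its level-$\ell$ subcells are therefore full. It follows that $E$ is a union of at most $(q+1)qm$ cells.

A cell of level $\ell_j$ meets one of these cells $f$ exactly when it lies in the lift $e$ of $f$ to level $\ell_j$. Declare all these pairs $(j,e)$ bad, together with the identifiers occurring in $X$. This proves the claim.

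Now apply the following procedure to $\mathcal A$, with recursion depth $h$. If the current family is nonempty, select a heaviest member. For each of its keys, recurse on the members that lack this key. The procedure does not depend on $X$, and it selects at most $(mZ+1)^{h+1}$ members.

Given $X$ and $A$, follow the recursion along a bad key whenever the selected member has one. The item $A$ survives every step, and the keys followed are distinct. Within $h$ steps we reach a selected member with no bad key. Its weight is at least $w(A)$. □

PROOF OF LEMMA 5.2. We locate cover cells precisely only where much weight is nearby. Elsewhere we can afford to delete the small items in the way.

*Measuring nearby weight.* Put $g=(2m+1)^2$. For a cell $u$, let $u^+$ be the concentric half-open square with $2m+1$ times its side. Let $\mu(v)$ be the largest weight of an item anchored at $v$, or 0 if there is none. Define, with sums over cells,

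$$\nu(u)=\sum_{\substack{v\subseteq u^+\\ \operatorname{side}(v)\le\operatorname{side}(u)}}\mu(v),\qquad \nu^*(a)=\sum_{\substack{u\subseteq a^+\\ \operatorname{side}(u)=\operatorname{side}(a)}}\nu(u).$$

Split the cells of each level into $g$ classes by their coordinates modulo $2m+1$. Items anchored at different cells of one class have disjoint footprints, so choosing one per anchor gives a feasible set. Hence $\sum_v\mu(v)\le gZ\cdot\mathrm{OPT}$. Each $v$ contributes to $\nu(u)$ for at most $g$ cells $u$ per level, and each $u$ contributes to at most $g$ values $\nu^*(a)$. Therefore

$$\sum_a\nu^*(a)\le g^3Z^2\,\mathrm{OPT}. \tag{2}$$

Call an item *local to $u$* if its region meets $u$ and its size is at most $\operatorname{side}(u)$. Its anchor is then counted in $\nu(u)$. By Lemma 3.4, the items local to $u$ in any feasible set weigh at most $2K\nu(u)$ in total.

*Selecting the items.* Put $\delta=\varepsilon/(4K^2mg^3Z^2)$ and fix an anchor $a$. Consider the cells $u\subseteq a^+$ of side at most $\operatorname{side}(a)$. Call such a cell *heavy* if $\nu(u)>\delta\nu^*(a)$, and *light* otherwise. Every $v$ counted in $\nu(u)$ is also counted in $\nu^*(a)$. So on each level these values $\nu(u)$ sum to at most $g\nu^*(a)$, and there are at most $gZ/\delta$ heavy cells.

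Let $A$ have anchor $a$ and cover cells $c_1,\dots,c_m$. Let $u_j$ be the largest light cell containing $c_j$. If there is none, put $u_j=c_j$, which is heavy. The *outline* of $A$ consists of $a$, $z_A$, the levels of the $c_j$, and the cells $u_j$.

Each $u_j$ is heavy, is a child of a heavy cell, or has the level of $a$. Hence there are at most

$$Z^{m+1}(5gZ/\delta+g)^m=Z^{O(1)}$$

outlines per anchor. For the items of each outline, retain those selected by Lemma 5.3 with $q=m\tau(1)+K$.

There are at most $nZ$ items and at most $gnZ^2$ cells with $\nu(u)>0$. Storing cells and outlines in tries gives total time $nZ^{O(1)}$.

*One exchange.* Let $S$ be feasible, and let $A\in S$ have the outline above. Remove $A$ and all items local to a light $u_j$. Call the rest $S^\circ$. Apart from $A$, the removed weight is at most $2Km\delta\nu^*(a)$.

Let $X$ consist of the items of $S^\circ$ whose regions meet a light $u_j$ or contain $\lambda(c_1)$. Lemma 3.6 and the visibility bound at $\lambda(c_1)$ give $|X|\le q$. Since $A$ fits $X$, so does a retained item $A'$ with the same outline and $w(A')\ge w(A)$. We show that $A'$ fits $S^\circ$.

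The first cover cell of $A'$ either lies in a light $u_1$ or equals $c_1$. Any item of $S^\circ$ with the record of $A'$ would thus belong to $X$, which is impossible.

Now let $d\in V(A')$ meet the $j$th cover cell of $A'$. There are two cases:

- If $u_j$ is heavy or $d\supseteq u_j$, then $d$ also meets $c_j$. So $d\in V(A)$, and removing $A$ has made room at $d$.
- Otherwise $d$ lies in the light cell $u_j$. All items of $S^\circ$ visible at $d$ then belong to $X$, so there is again room.

Thus $S^\circ\cup\{A'\}$ is feasible.

*All exchanges.* Start with an optimal set. Visit each of its original items once, and exchange it if it is present at that time. Every item left at the end was inserted by an exchange, and is therefore retained. At most $2K$ original items share an anchor. By (2), the total loss is at most

$$4K^2m\delta\sum_a\nu^*(a)\le\varepsilon\,\mathrm{OPT}.\qquad\square$$

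### 5.2. Optimizing over the retained items

**LEMMA 5.4 (CONSTANT VISIBILITY BOUND).** *For connected regions and constant $m,\varepsilon,K$, a feasible set of weight at least $(1-\varepsilon)^2\mathrm{OPT}$ can be found deterministically in time $nZ^{O(1)}$.*

PROOF. Apply Lemma 5.2. Choose an odd integer $t\ge2/\varepsilon$ and a power of two $b>mt$. For $0\le j<t$, let $T_j$ be the quadtree with root $[0,2)^2-(j/t,j/t)$. An item is *aligned* in $T_j$ if its footprint lies in a square of $T_j$ of side $\min(2,b\,s(A))$. This square is its *home*.

*Choosing a shift.* If $b\,s(A)\ge2$, then $A$ is always aligned. Otherwise write $b\,s(A)=\sigma=2^{-e}$ with an integer $e\ge0$. The grid lines of $T_j$ at this scale have coordinates

$$(\sigma/t)(it-2^ej),\qquad i\in\mathbb Z.$$

Since $t$ is odd, different shifts give different lines. Any two parallel lines among them are at least $\sigma/t>m\,s(A)$ apart. The bounding box of the footprint therefore meets at most one line in each direction, and $A$ is unaligned for at most two shifts. By averaging, some shift admits a feasible set of aligned retained items of weight at least $(1-\varepsilon)^2\mathrm{OPT}$. We find the best such set for each shift.

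*Making feasibility local.* Keep only the homes of aligned retained items and their ancestors. There are $O(nZ^2)$ such nodes. Let $I(Q)$ consist of the aligned retained items whose homes contain $Q$ and whose regions meet $Q$. The nodes $Q$ with $A\in I(Q)$ form a subtree rooted at the home of $A$.

Items with a given home have at most $b^2$ possible anchors, and the tree has depth at most $Z$. Hence $|I(Q)|\le Z^{O(1)}$. Every item of $I(Q)$ has size at least $\operatorname{side}(Q)/b$. By Lemma 3.6, a feasible subset of $I(Q)$ has at most $\tau(b)$ members. These subsets can thus be listed in time $Z^{O(1)}$.

A set $S$ of aligned retained items is feasible if every $S\cap I(Q)$ is feasible. Indeed, a violation consists of two items of one record, or of $K+1$ items visible at one cell. In both cases some cell meets all their regions and lies in all their footprints. Their homes are therefore nested, and all these items belong to $I(Q)$ for the smallest home $Q$.

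*Dynamic program.* For feasible $S\subseteq I(Q)$, compute bottom-up

$$D(Q,S)=\sum_{\substack{A\in S\\ \operatorname{home}(A)=Q}}w(A)+\sum_{Q'\text{ child of }Q}\ \max_{S'}D(Q',S').$$

Here $S'$ ranges over the feasible subsets of $I(Q')$ that agree with $S$ on $I(Q)\cap I(Q')$. By the subtree property and the preceding paragraph, consistent choices correspond exactly to feasible sets, and each item is counted once. The best root entry gives the required set. Each node takes time $Z^{O(1)}$. □

### 5.3. Arbitrary visibility bounds

Fix $k=k(m,\varepsilon)$ such that $5\Delta(k')\le\varepsilon$ for all $k'\ge k$. Algorithm 1 splits an instance with a large bound into separate instances with bound $k$.

**Algorithm 1.** Thinning connected regions.

1. If $K\le k/\varepsilon$, return the solution given by Lemma 5.4.
2. Create $\lfloor K/k\rfloor$ groups. Independently assign each record to at most one group, choosing each group with probability $k/K$.
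3. Apply Lemma 5.4 to each group with visibility bound $k$.
4. Return the union of the solutions.

PROOF OF THEOREM 5.1. Step 1 handles the case $K\le k/\varepsilon$ for both parts, so assume $K>k/\varepsilon$. Part 2 then follows from Theorem 4.2.

For part 1, the union is feasible because the groups are disjoint and $k\lfloor K/k\rfloor\le K$. The group sizes sum to at most $n$, which gives the running time.

Fix an optimal set $S$ and one group. Let a record propose its item in $S$, if it has one, when it is assigned to this group. These proposals satisfy Lemma 4.3 with $x_A=k/K$ for $A\in S$ and $x_A=0$ otherwise. The expected optimum of the group is therefore at least $(1-\varepsilon)(k/K)\mathrm{OPT}$. Summing over groups, the expected output weight is at least

$$(1-\varepsilon)^3\,\frac kK\left\lfloor\frac Kk\right\rfloor\mathrm{OPT}\ge(1-\varepsilon)^4\,\mathrm{OPT}.$$

Replacing $\varepsilon$ by $\varepsilon/4$ throughout completes the proof. □

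## 6. SINGLE-CELL REGIONS

For $m=1$, maximality has an exact solution. Das Sarma et al. thin points by showing, at each cell, the first $K$ records in a global order. The same rule works for single cells if larger cells come first.

**THEOREM 6.1 (SIMULTANEOUS MAXIMALITY).** *Suppose every region is one cell, and let $n_d$ be the number of regions meeting $d$. In time $O(nZ)$ one can find a solution showing exactly $\min(K,n_d)$ records at every cell $d$. Hence, for these geosets, strong maximality is equivalent to optimality under $F_{\max}$.*

PROOF. Order the regions by nonincreasing side. If a region $c$ meets a cell $d$, let its *rank* at $d$ be the number of earlier regions meeting $d$.

For $d\subseteq c$, an earlier region meets $d$ exactly when it contains $c$. So the rank is the same at all such $d$. At each coarser level, $c$ meets one cell, and its rank can only grow toward the root. The rank thus depends only on the level and never increases under zooming in.

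Show each region from the first level at which its rank is less than $K$, if there is one. Every cell $d$ then shows exactly the first $\min(K,n_d)$ regions meeting it. No solution shows more at any cell, so every strongly maximal solution has these counts.

To compute the ranks, bucket-sort the regions by level and insert them into a trie. At each node, count the regions equal to its cell and the regions contained in its cell. One walk from the root gives all ranks of a new region and updates the counters. □

## 7. INTRACTABLE CASES

**THEOREM 7.1 (LIMITS OF TRACTABILITY).**

1. *Finding a strongly maximal solution is NP-hard for $K=1$ and connected regions with covers of size 2.*
2. *Unless P = NP, $F_{\max}$ has no polynomial-time approximation scheme for $K=1$ and arbitrary regions with covers of size 2.*
3. *Unless P = NP, $F_{\rm distinct}$ has no polynomial-time approximation scheme for $K=2$ and connected regions with covers of unbounded size.*

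Parts 1 and 2 use one construction. Take a family of triples over a set $U$, with every element in some triple. A *layout* consists of:

- a *block* for each triple, which is a cell of $4\times4$ leaves;
- a distinct *terminal* leaf for each element;
- a *wire* for each incidence of a triple and an element, which is a sequence of distinct leaves $v_0,\dots,v_{2r}$ with $r\ge1$, starting in the block and ending at the terminal.

The blocks must be disjoint, and wires may share only their terminals. Apart from its first leaf, a wire must avoid all blocks. Every cell at level $Z-1$ must contain a leaf that lies on no wire.

The geoset of the layout consists of the blocks, the *links* $v_{i-1}\cup v_i$ of all wires, and a point region at each leaf that lies on no wire. We set $K=1$.

**LEMMA 7.2 (LAYOUTS).** *If some of the triples partition $U$, then a solution shows one record at every cell. Conversely, if a solution leaves $u$ leaves empty, then some disjoint triples cover all but at most $3u$ elements.*

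PROOF. For each triple in the partition, choose its block and the links $v_1v_2,v_3v_4,\dots$ of its wires. For every other triple, choose the links $v_0v_1,v_2v_3,\dots$. Also choose all point regions outside the chosen blocks. These regions partition the leaves.

Give the chosen links min-level $Z$, and apply Theorem 6.1 to the chosen blocks and points. These meet every cell coarser than level $Z$, so every cell shows exactly one record.

Conversely, call a triple *sound* if no nonterminal leaf of its wires is empty. A wire of a sound triple has an odd number of interior leaves, and only its own links can cover them. Its shown links therefore cover exactly one end. They cover the terminal exactly when $v_0$ is covered by the block instead.

It follows that the sound triples with shown blocks are disjoint. Any element they miss has an empty terminal or belongs to an unsound triple. Each empty leaf accounts for at most three such elements. □

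PROOF OF THEOREM 7.1. *Part 1.* Deciding whether some triples partition $U$ is NP-complete even if the incidence graph is planar and each element occurs in at most three triples [Dyer and Frieze 1986]. A planar graph of degree at most four can be drawn, in polynomial time, on a grid of polynomial size with its edges as internally disjoint grid paths [Valiant 1981].

Index the leaves by integer coordinates. Map the grid point $(i,j)$ to the leaf $(8i+1,8j+1)$, and map each edge to the corresponding path of leaves. Element vertices become terminals. At a triple vertex, use local coordinates in which the vertex is $(1,1)$, and take the block $\{0,1,2,3\}^2$. Adjust the beginnings of its wires as follows:

- A wire going right starts at $(3,1)$.
- A wire going up starts at $(1,3)$.
- A wire going left starts $(0,2),(-1,2),(-1,1),(-2,1),\dots$.
- A wire going down starts $(2,0),(2,-1),(1,-1),(1,-2),\dots$.

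Both ends of every wire have even coordinate sum, so the wire has an even number of links. Inside blocks, wires avoid the leaves of odd coordinate sum. Outside blocks, they avoid the leaves with both coordinates even. We thus obtain a layout with polynomially many leaves, in which every link consists of two adjacent leaves.

If a partition exists, Lemma 7.2 gives a solution that fills every cell. Every strongly maximal solution must then fill every cell too. If no partition exists, no solution fills all leaves. A strongly maximal solution therefore decides the instance.

*Part 2.* Petrank [1994] proved the following gap for some $\gamma>0$, with each element in a bounded number of triples. It is NP-hard to distinguish instances having a partition from those in which every disjoint family misses at least $\gamma|U|$ elements.

Use wires of three leaves. Place each block, terminal and middle leaf in its own $4\times4$ cell. This gives a layout in a tree with $H=O(|U|)$ cells. By Lemma 7.2, the optimum of $F_{\max}$ is $H$ in the first case and at most $H-\gamma|U|/3$ in the second.

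*Part 3.* Maximum independent set in cubic graphs has no polynomial-time approximation scheme unless P = NP [Alimonti and Kann 2000]. Take a cubic graph with $N$ vertices and independence number $\alpha\ge N/4$. In an $N\times N$ array of leaves, represent vertex $i$ by the union of row $i$ and column $i$. For each edge $ij$ with $i<j$, add a point at $(i,j)$.

Under $F_{\rm distinct}$, we may give every shown record min-level $Z$. The only restriction is then that an edge point and its two vertex regions cannot all be shown. A missing point can be added at the cost of at most one vertex region. Thus every solution converts, without loss, into all $3N/2$ points together with an independent set. The optimum is $3N/2+\alpha\le7\alpha$, so an approximation scheme for it would give one for $\alpha$. □

## 8. CONCLUSIONS

For connected regions with covers of fixed size, every linear thinning objective can be approximated arbitrarily well in polynomial time, whatever the visibility bound. Exact strong maximality is easy for one cover cell and NP-hard for two.

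These results are theoretical. The exponent $\kappa$ produced by our proof is very large, and we have not implemented the algorithms. We leave open whether its dependence on $\varepsilon$ can be moved into a constant factor, whether the loss in Theorem 4.2 can be reduced, and whether nonlinear objectives such as fairness admit a similar scheme.

## REFERENCES

- Alimonti, P. and Kann, V. 2000. Some APX-completeness results for cubic graphs. *Theoretical Computer Science* 237.
- Bahadori, T. and Eldawy, A. 2026. HiFIVE: High-fidelity vector-tile reduction for interactive map exploration. arXiv:2603.10270.
- Been, K., Nöllenburg, M., Poon, S.-H., and Wolff, A. 2010. Optimizing active ranges for consistent dynamic map labeling. *Computational Geometry* 43.
- Bhore, S., Chan, T. M., and Manurangsi, P. 2026. Approximation algorithms for geometric maximum coverage. arXiv:2607.29160.
- Chan, T. M. 2003. Polynomial-time approximation schemes for packing and piercing fat objects. *Journal of Algorithms* 46.
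- da Fonseca, G. D., Pereira de Sá, V. G., and de Figueiredo, C. M. H. 2017. Shifting coresets: Obtaining linear-time approximations for unit disk graphs and other geometric intersection graphs. *International Journal of Computational Geometry and Applications* 27. arXiv:1402.4722.
- Das Sarma, A., Lee, H., Gonzalez, H., Madhavan, J., and Halevy, A. 2013. Consistent thinning of large geographical data for map visualization. *ACM Transactions on Database Systems* 38.
- Dyer, M. E. and Frieze, A. M. 1986. Planar 3DM is NP-complete. *Journal of Algorithms* 7.
- Ene, A., Har-Peled, S., and Raichel, B. 2017. Geometric packing under nonuniform constraints. *SIAM Journal on Computing* 46. arXiv:1107.2949.
- Erlebach, T., Jansen, K., and Seidel, E. 2005. Polynomial-time approximation schemes for geometric intersection graphs. *SIAM Journal on Computing* 34.
- Kefaloukos, P. K., Vaz Salles, M., and Zachariasen, M. 2014. Declarative cartography: In-database map generalization of geospatial datasets. In *ICDE*.
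- Monien, B. 1985. How to find long paths efficiently. *Annals of Discrete Mathematics* 25.
- Petrank, E. 1994. The hardness of approximation: Gap location. *Computational Complexity* 4.
- Raghavan, P. 1988. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. *Journal of Computer and System Sciences* 37.
- Srinivasan, A. 2001. New approaches to covering and packing problems. In *SODA*.
- Valiant, L. G. 1981. Universality considerations in VLSI circuits. *IEEE Transactions on Computers* 30.
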